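\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\spn}{\mathop\mathrm{span}}
\newcommand{\tr}{\mathop\mathrm{tr}}
\newcommand{\diag}{\mathop\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{On norm retrieval by radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a family of subspaces of $\R^N$ does norm retrieval, then the norm of a vector is a function of the norms of its projections. We ask when this function is given by a formula. We show that all algebraic conjugates of the squared norm are real, so that a formula in real radicals, when one exists, needs only square roots. A single square root gives the squared norm for any family of at most four subspaces, for any family in dimension at most four, and for any family of hyperplanes. We also classify the families of hyperplanes that need the square root. All three conditions are sharp: there are five subspaces of $\R^5$ with no formula in real radicals, and every symmetric group is the Galois group of a family of subspaces of codimension two. Finally, the degree of the norm can be exponential in the number of subspaces, and for seven subspaces of $\R^7$ even complex radicals may fail.
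\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

Phase retrieval is the recovery of a signal from the magnitudes of linear measurements. It was brought into frame theory by Balan, Casazza, and Edidin \cite{BCE}, and it was studied for subspaces in \cite{CCPW}. Norm retrieval, introduced by Bahmanpour et al.\ \cite{BCC}, asks only for the length of the signal. It is the property that decides whether phase retrieval passes to orthogonal complements. We write $[M]=\{1,\ldots,M\}$.

\begin{definition}
Subspaces $\{W_i\}_{i=1}^M$ of $\R^N$, with orthogonal projections $\{P_i\}_{i=1}^M$, do \emph{norm retrieval} if $\|x\|=\|y\|$ whenever $\|P_ix\|=\|P_iy\|$ for all $i\in[M]$. They do \emph{phase retrieval} if the same equalities force $x=\pm y$.
\end{definition}

We will use the following criterion, for which see also \cite[Theorem 3.4]{TH}.

\begin{theorem}[\cite{CC}]\label{crit}
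The following are equivalent.
\begin{enumerate}
\item $\{W_i\}_{i=1}^M$ does norm retrieval.
\item If $u,v\in\R^N$ and $\langle P_iu,v\rangle=0$ for all $i\in[M]$, then $\langle u,v\rangle=0$.
\item $x\in\spn\{P_ix\}_{i=1}^M$ for every $x\in\R^N$.
\end{enumerate}
\end{theorem}

Let $z\cdot z'=\sum_j z_jz_j'$ be the \emph{bilinear} extension of the inner product to $\C^N$, and put
\[
q_0(z)=z\cdot z,\qquad q_i(z)=P_iz\cdot z,\qquad q=(q_1,\ldots,q_M).
\]
For real $x$ we have $q_0(x)=\|x\|^2$ and $q_i(x)=\|P_ix\|^2$.

Theorem \ref{crit} does not say how to compute $q_0$ from $q$. If the identity is a linear combination of the $P_i$, then there is a linear formula, but norm retrieval can hold without this condition \cite{BCC}. Tran and Huynh \cite{TH} recently obtained two results on hyperplanes which bear on the matter. In the first, the formula is forced to be linear.

\begin{theorem}[{\cite[Theorem 2.4]{TH}}]\label{onb}
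If $\{\varphi_i\}_{i=1}^N$ is a basis of unit vectors for $\R^N$ and $\{\varphi_i^\perp\}_{i=1}^N$ does norm retrieval, then the basis is orthonormal.
\end{theorem}

The second concerns the three hyperplanes orthogonal to $e_1$, $e_2$, and $e_1-e_2$, where $\{e_j\}$ is the standard basis. This example comes from \cite{CGJT}; see also \cite{ACHR}. Tran and Huynh pointed out that the argument in \cite{CGJT} does not reconstruct the norm, and they gave a reconstruction \cite[Theorem 2.5]{TH}. It amounts to
\begin{equation}\label{three}
q_0=\frac{q_1+q_2}{2}+\frac12\sqrt{(q_1-q_2)^2+(q_1+q_2-2q_3)^2}.
\end{equation}
This suggests the question studied here: \emph{which families doing norm retrieval have a formula like \eqref{three}?}

To make the question precise, let $K=\R(q_1,\ldots,q_M)$, a subfield of the field of rational functions on $\R^N$. The transcendence degree of a set of polynomials is the generic rank of their gradients. By Theorem \ref{crit}(3), norm retrieval therefore implies that $q_0$ is algebraic over $K$.

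\begin{definition}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval, and let $F\in K[T]$ be the minimal polynomial of $q_0$. The \emph{degree} $d$ and the \emph{Galois group} $G$ of the family are the degree of $F$ and its Galois group over $K$.
\end{definition}

Thus $d=1$ means that $q_0$ is a rational function of the measurements, and $d\le2$ means that $q_0=R_1\pm\sqrt{R_2}$ with $R_1,R_2\in K$. For an open ball $U\subset\R^N$, let $\Omega(U)$ be the field of quotients of real-valued analytic functions on $U$.

\begin{definition}
The family has a \emph{formula in real radicals} if for some ball $U$ there are fields $K=K_0\subset\cdots\subset K_r\subset\Omega(U)$ with $q_0\in K_r$, where $K_{j+1}=K_j(\alpha_j)$ and a positive power of $\alpha_j$ lies in $K_j$.
\end{definition}

This definition covers every expression built from the measurements, real constants, arithmetic operations, real roots, and finitely many distinctions of cases by sign. Indeed, on a suitable ball only one case occurs and all intermediate quantities are analytic. If complex radicals are allowed, then by Galois' theorem a formula exists exactly when $G$ is solvable.

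To our knowledge, $d$ and $G$ have not been studied before. The closest work we know, besides \cite{TH}, is that of Kir\'aly and Ehler \cite{KE}, who complexify phase retrieval and obtain inversion formulas for generic measurements. Our problem is of a different kind, since we will see that $d>1$ is possible only when phase retrieval fails.

In Section 2 we show that the roots of $F$ are real, and we deduce that a formula in real radicals exists if and only if $G$ is a $2$-group. In Section 3 we find the degree of every family of hyperplanes doing norm retrieval. It is $1$ or $2$, and degree $2$ always comes from three coplanar normals, as in \eqref{three}. In Section 4 we prove that $d\le2$ whenever $M\le4$ or $N\le4$. We then construct five subspaces of $\R^5$ with $G=S_3$, subspaces of codimension two with $G=S_d$ for any $d$, and $2k+1$ subspaces with $G=S_{2^k}$ for any odd $k\ge3$.

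\section{Properties of the norm as an algebraic function}

In this section we describe the roots of $F$. A statement holds for \emph{generic} $x$ if it holds outside a proper algebraic subset. We write $F_x$ for the polynomial obtained by evaluating the coefficients of $F$ at the measurement $q(x)$, and $V_\C$ for the complexification of a subspace $V\subset\R^N$.

For a family doing norm retrieval, let $n$ be the transcendence degree of $K$, so that $n\le\min\{M,N\}$. Let $X\subset\C^{M+1}$ and $Y\subset\C^M$ be the Zariski closures of the images of $\C^N$ under $\hat q=(q_0,q)$ and $q$. Both are irreducible of dimension $n$. We begin with a standard fact.

\begin{lemma}\label{fiber}
Suppose that $\{W_i\}_{i=1}^M$ does norm retrieval. Let $V\subset\R^N$ be a subspace on which the differential of $q$ has generic rank $n$, for instance $V=\R^N$, and let $g$ be a nonzero polynomial on $V_\C$. For generic $x\in V$, the polynomial $F_x$ has $d$ distinct roots, and each of the sets
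\[
\{q_0(z): z\in\C^N,\ q(z)=q(x)\},\qquad
\{q_0(z): z\in V_\C,\ q(z)=q(x),\ g(z)\ne0\}
\]
is the set of these roots.
\end{lemma}

\begin{proof}
The function fields of $X$ and $Y$ are $K(q_0)(\ii)$ and $K(\ii)$. Since $\ii\notin K(q_0)$, the projection $X\to Y$ has degree $d$. Its fiber over a generic point of $Y$ is given by the $d$ distinct roots of $F$ at that point. The image of $\{z\in V_\C:g(z)\ne0\}$ under $\hat q$ is constructible of dimension $n$. Its complement in $X$ has smaller dimension, so it misses the fiber over a generic point of $Y$. Finally, $q(V)$ is Zariski dense in $Y$.
\end{proof}

The next observation is used throughout the paper.

\begin{theorem}\label{real}
A family $\{W_i\}_{i=1}^M$ does norm retrieval if and only if
\[
z\in\C^N,\quad q(z)\in\R^M\quad\Longrightarrow\quad q_0(z)\in\R.
\]
In this case, all $d$ roots of $F_x$ are real for generic $x\in\R^N$.
\end{theorem}

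\begin{proof}
Write $z=u+\ii v$ with $u,v\in\R^N$. The imaginary parts of $q_i(z)$ and $q_0(z)$ are $2\langle P_iu,v\rangle$ and $2\langle u,v\rangle$. So the implication is condition (2) of Theorem \ref{crit}. The last statement follows from Lemma \ref{fiber}.
\end{proof}

In the terminology of Kummer and Shamovich \cite{KS}, the projection $X\to Y$ is real fibered over a dense open subset of $Y$.

\begin{remark}\label{mixed}
Suppose that norm retrieval holds, that $x\in\R^N$ is nonzero, and that $q(z)=q(x)$ but $q_0(z)\ne q_0(x)$. Then $z$ is not real. It is not purely imaginary either, since $\sum_iq_i(x)>0$, while $\sum_iq_i(\ii v)\le0$ for real $v$.
\end{remark}

\begin{corollary}\label{rational}
A family of one-dimensional subspaces doing norm retrieval has degree $1$. So does every family of subspaces doing phase retrieval.
\end{corollary}

\begin{proof}
If $d\ge2$, then Lemma \ref{fiber} and Remark \ref{mixed} give a real $x$ and a vector $z=u+\ii v$ with $u,v\ne0$ and $q(z)=q(x)$. If $W_i$ is spanned by a unit vector $\varphi_i$, then $(\varphi_i\cdot z)^2\ge0$, so $\varphi_i\perp v$ for all $i$. This is impossible, because the $\varphi_i$ span $\R^N$. For general subspaces we have $\langle P_iu,v\rangle=0$, so $u+v$ and $u-v$ have the same measurements and phase retrieval fails.
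\end{proof}

Theorem \ref{real} puts us in the classical \emph{casus irreducibilis}. The following argument is the one of H\"older \cite{Ho} and Isaacs \cite{I}, carried out in a field of functions.

\begin{theorem}\label{radicals}
For a family doing norm retrieval, the following are equivalent.
\begin{enumerate}
\item It has a formula in real radicals.
\item The order of $G$ is a power of $2$.
\item Near every generic point, it has a formula in real square roots.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{real}, the roots of $F$ are real analytic functions on a small ball $U$ about any generic point. Hence $\Omega(U)$ contains a splitting field $L$ of $F$. Note that the only roots of unity in $\Omega(U)$ are $\pm1$.

$(2)\Rightarrow(3)\Rightarrow(1)$: If $G$ is a $2$-group, then $L$ is obtained from $K$ by successive quadratic extensions. The second implication is clear.

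$(1)\Rightarrow(2)$: After shrinking the ball, we may assume that $L$ and the fields $K_j$ lie in the same $\Omega(U)$. We may also assume that each step has the form $K_{j+1}=K_j(\alpha)$ with $\alpha\notin K_j$ and $\alpha^p\in K_j$ for a prime $p$. Any $p$-th root of $\alpha^p$ in $\Omega(U)$ is $\pm\alpha$, so $T^p-\alpha^p$ has no root in $K_j$ and is therefore irreducible.

Regard $G_j=\mathrm{Gal}(LK_j/K_j)$ as a subgroup of $G$. Then
\[
[G_j:G_{j+1}]=[LK_j\cap K_{j+1}:K_j]\in\{1,p\}.
\]
If this index is $p$, then the normal extension $LK_j$ contains all roots of $T^p-\alpha^p$. It then contains a primitive $p$-th root of unity, so $p=2$. Thus every index is $1$ or $2$, and every element of odd order in $G$ lies in $G_r$. Such an element fixes $q_0$, and so do all its conjugates. Since $G$ is transitive on the roots of $F$, the element is the identity.
\end{proof}

\section{Formulas for hyperplanes doing norm retrieval}

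In this section, $\{\varphi_i\}_{i=1}^M$ are pairwise non-parallel unit vectors, $W_i=\varphi_i^\perp$, and $\ell_i(z)=\varphi_i\cdot z$. Thus $q_i=q_0-\ell_i^2$. We let $V=\spn\{\varphi_i\}_{i=1}^M$. For a subspace $E\subset\R^N$, we write $z_E$ for the orthogonal projection of $z$ onto $E_\C$. First we restate \eqref{three} as an eigenvalue formula.

\begin{lemma}\label{plane}
If three of the $\varphi_i$ lie in a two-dimensional subspace $\Pi$, then the hyperplanes do norm retrieval and $d\le2$.
\end{lemma}

\begin{proof}
Consider the symmetric operator $A=\|x\|^2I-x_\Pi x_\Pi^T$ on $\Pi$. For $\varphi_i\in\Pi$ we have $q_i(x)=\langle A\varphi_i,\varphi_i\rangle$. A quadratic form on a plane is determined linearly by its values in three directions, so the entries of $A$ are linear combinations of the $q_i$. The larger eigenvalue of $A$ is $\|x\|^2$.
\end{proof}

A \emph{circuit} is a minimal linearly dependent subset of $\{\varphi_i\}_{i=1}^M$. It has at least three elements. To a circuit $\{\varphi_i\}_{i\in C}$ with relation $\sum_{i\in C}\beta_i\varphi_i=0$, where all $\beta_i\ne0$, we attach the polynomial
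\[
H_C=\sum_{i\in C}\beta_i\prod_{j\in C\setminus\{i\}}\ell_j
\]
on $V_\C$. It is nonzero, as one sees by restricting it to $\{\ell_i=0\}$ for some $i\in C$.

\begin{lemma}\label{circuit}
Let $\pi$ be an irreducible factor of $H_C$ over $\C$ whose real zeros are not Zariski dense in $\{\pi=0\}$. Then $|C|=3$, the polynomial $\pi$ is linear, and $\spn\{\pi,\bar\pi\}=\spn\{\ell_i\}_{i\in C}$.
\end{lemma}

\begin{proof}
Let $C=[c]$, and suppose that $c\ge4$. Then any three of $\ell_1,\ldots,\ell_c$ are independent. On $\{\ell_1=0\}$ we have $H_C=\beta_1\ell_2\cdots\ell_c$, so the restriction of $\pi$ is divisible by one of these factors, say $\ell_2$. Choose $a\in V$ with $\ell_1(a)=\ell_2(a)=0$ and $\ell_j(a)\ne0$ for $3\le j\le c$. Then $\pi(a)=0$, and the differential of $H_C$ at $a$ is
\[
\ell_3(a)\cdots\ell_c(a)\,(\beta_1\ell_2+\beta_2\ell_1)\ne0.
\]
Hence $H_C/\pi$ does not vanish at $a$. Near $a$, the real zeros of $\pi$ are those of $H_C$, and they form a manifold of codimension one in $V$. They are therefore Zariski dense in $\{\pi=0\}$, a contradiction.

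So $c=3$. Now $H_C$ is a quadratic form in $\ell_1$ and $\ell_2$, and $\pi$ is a linear combination of these two forms. By hypothesis it is not a multiple of a real form, so $\pi$ and $\bar\pi$ are independent.
\end{proof}

We can now determine the degree of any family of hyperplanes.

\begin{theorem}\label{hyper}
If $\{\varphi_i^\perp\}_{i=1}^M$ does norm retrieval in $\R^N$, then $d\le2$. Moreover, $d=2$ if and only if both of the following hold.
\begin{enumerate}
\item Some two-dimensional subspace $\Pi$ contains at least three of the $\varphi_i$, and the $\varphi_i$ outside $\Pi$ are linearly independent modulo $\Pi$.
\item The vectors $\varphi_i$ do not span $\R^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{plane}, it is enough to show that $d\ge2$ if and only if (1) and (2) hold.

Suppose that $d\ge2$. Let $V^\circ=\{a\in V_\C:\ell_i(a)\ne0\text{ for all }i\}$. Let $Z$ be the set of $a\in V^\circ$ for which there is a $b\in V_\C$ such that
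\[
\ell_i(a)\ell_i(b)=1\ \text{ for all }i\in[M],\qquad\text{and also}\quad a\cdot b=1\ \text{ if }V=\R^N.
\]
The vector $b$ is unique and depends linearly on the numbers $1/\ell_i(a)$. In particular, $Z$ is Zariski closed in $V^\circ$.

We claim that $Z$ has no real points. If $a\in Z$ is real, then so is $b$. When $V\ne\R^N$, we can add vectors from $V^\perp$ to $a$ and $b$ to arrange that $a\cdot b=1$. In either case we obtain real vectors with $\langle a,b\rangle=1$ and $\langle P_ia,b\rangle=0$ for all $i$, contrary to Theorem \ref{crit}.

We also claim that $\dim Z\ge\dim V-1$. For generic $x\in\R^N$, Lemma \ref{fiber} gives a $z$ with $q(z)=q(x)$ and $s=q_0(z)-q_0(x)\ne0$. Then $\ell_i(z)^2-\ell_i(x)^2=s$ for all $i$. Hence $a=(z+x)_V$ belongs to $Z$, with $b=(z-x)_V/s$. Since $2x_V=a-sb$, the map $(a,s)\mapsto a-sb$ from $Z\times\C$ to $V_\C$ has Zariski dense image. This proves the claim.

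The $\varphi_i$ cannot be linearly independent. If they were and $V\ne\R^N$, then $Z=V^\circ$ would have real points. If they were and $V=\R^N$, then Theorem \ref{onb} would give $\sum_iq_i=(N-1)q_0$, and so $d=1$. Thus there is a circuit.

For every circuit $C$ and every $a\in Z$, we have $\sum_{i\in C}\beta_i/\ell_i(a)=0$, that is, $H_C(a)=0$. So $\dim Z=\dim V-1$, and there is an irreducible polynomial $\pi$ with
\[
\emptyset\ne V^\circ\cap\{\pi=0\}\subset Z.
\]
This $\pi$ divides every $H_C$. Its real zeros lie outside $V^\circ$, so they are not Zariski dense in $\{\pi=0\}$. By Lemma \ref{circuit}, all circuits span one and the same plane $\Pi$. The vectors outside $\Pi$ belong to no circuit, which gives (1).

Next we prove (2). Let $\{f_1,f_2\}$ be an orthonormal basis for $\Pi$. If $a_\Pi=f_1\pm\ii f_2$, then $1/\ell_i(a)=\ell_i(\bar a)$ for all $\varphi_i\in\Pi$, so $H_C(a)=0$. This accounts for both linear factors of $H_C$. After changing the sign of $f_2$ if necessary, we have $\pi(a)=0$ whenever $a_\Pi=f_1+\ii f_2$.

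Suppose that $V=\R^N$, and let $f_3,\ldots,f_N$ be the $\varphi_i$ outside $\Pi$. Then $\{f_j\}_{j=1}^N$ is a basis of unit vectors. For any nonzero $y_3,\ldots,y_N\in\C$, define $a$ and $b$ by
\[
(a\cdot f_j)_{j=1}^N=(1,\ii,y_3,\ldots,y_N),\qquad
(b\cdot f_j)_{j=1}^N=(1,-\ii,y_3^{-1},\ldots,y_N^{-1}).
\]
Then $a\in Z$, and $b$ is the corresponding vector. If $\Gamma$ is the inverse of the Gram matrix of $\{f_j\}$, we get
\[
1=a\cdot b=\sum_{j,k}\Gamma_{jk}(a\cdot f_j)(b\cdot f_k).
\]
The right side is a Laurent polynomial in $y_3,\ldots,y_N$ with constant term $\tr\Gamma$. But $\Gamma_{jj}$ is the squared norm of the $j$-th vector of the dual basis, so $\tr\Gamma\ge N\ge2$. This contradiction proves (2).

Conversely, assume (1) and (2). Given $x\in\R^N$ with $x_\Pi\ne0$, put $s=-\|x_\Pi\|^2$, and let $x'$ be the rotation of $x_\Pi$ through a right angle in $\Pi$. Any $z$ with $z_\Pi=\ii x'$ satisfies $\ell_i(z)^2=\ell_i(x)^2+s$ for $\varphi_i\in\Pi$. By (1), we can choose the rest of $z_V$ so that this holds for all $i$. By (2), we can then choose $z_{V^\perp}$ so that $q_0(z)=q_0(x)+s$. Now $q(z)=q(x)$ and $q_0(z)\ne q_0(x)$, so $d\ge2$ by Lemma \ref{fiber}.
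\end{proof}

\begin{remark}
The square root in \eqref{three} is thus needed exactly when $N\ge3$. Also, Theorem \ref{onb} says that $N$ normals which span $\R^N$ can retrieve the norm only by a linear formula. By Theorem \ref{hyper}, any number of normals which span $\R^N$ can do so only by a rational one.
\end{remark}

\section{Formulas for subspaces doing norm retrieval}

We return to arbitrary subspaces and keep the notation $n$, $X$, $Y$ of Section 2. The first step is a bound on the degree.

\begin{proposition}\label{bezout}
If a family does norm retrieval and $d\ge2$, then
\[
d\cdot\deg Y\le2^{n-2}.
\]
In particular, $d\le2^{\min\{M,N\}-2}$.
\end{proposition}

\begin{proof}
Choose a nonzero $x_0\in\R^N$ at which the differential of $q$ has rank $n$. This differential sends $x_0$ to $2q(x_0)\ne0$, so its kernel has a complement $V$ containing $x_0$. Then $\dim V=n$, and Lemma \ref{fiber} applies to $V$. The map $\hat q:V_\C\to X$ is dominant and has some finite degree $\delta$.

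For generic $x\in V$, each of the $d$ points of $X$ above $q(x)$ has exactly $\delta$ preimages in $V_\C$. Take one of these points other than $\hat q(x)$, and let $z$ be a preimage. The point is real by Theorem \ref{real}, so $\pm z$ and $\pm\bar z$ are all preimages. They are distinct by Remark \ref{mixed}. Hence $\delta\ge4$.

A generic affine subspace of codimension $n$ meets $Y$ in $\deg Y$ generic points. Its preimage in $V_\C$ consists of $\delta d\deg Y$ points and is defined by $n$ quadratic equations. By B\'ezout's theorem, $\delta d\deg Y\le2^n$.
\end{proof}

For $n=4$ this bound still allows cubic and quartic equations, and we now exclude them. We use the sign change criterion \cite[Theorem 4.5.1]{BCR}: an irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros. The evaluation at $z+z'$ below is the midpoint argument known from the quadratic case of the Jacobian conjecture; see \cite{BCW}.

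\begin{theorem}\label{four}
If $\{W_i\}_{i=1}^M$ does norm retrieval in $\R^N$ and $\min\{M,N\}\le4$, then $d\le2$.
\end{theorem}

\begin{proof}
Suppose that $d\ge3$. By Proposition \ref{bezout}, $n=4$ and the cone $Y$ is a linear space. After renumbering, $q_1,\ldots,q_4$ are algebraically independent and every $q_i$ with $i\in[M]$ is a linear combination of them. Let $V$ be the four-dimensional subspace from the preceding proof. We restrict all forms to $V$ and take gradients in $V$. The determinant $J=\det(\nabla q_1,\ldots,\nabla q_4)$ is a nonzero form of degree $4$, and Cramer's rule gives
\[
J\,\nabla q_0=\sum_{i=1}^4J_i\,\nabla q_i,
\]
where $J_i$ is obtained from $J$ by replacing $\nabla q_i$ with $\nabla q_0$. By Theorem \ref{crit}(3), at every real point $\nabla q_0$ lies in the span of $\nabla q_1,\ldots,\nabla q_4$. Hence every $J_i$ vanishes at all real zeros of $J$.

We claim that $J$ changes sign on $V$. Some linear combination of $q_1,\ldots,q_4$ is positive definite, so the map $(q_1,\ldots,q_4):V\to\R^4$ is proper and not surjective. Its topological degree is therefore zero. Its image has interior points, so by Sard's theorem the image contains a regular value. The signs of $J$ at the preimages of this value add up to zero, which proves the claim.

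Let $h$ be the product of the distinct irreducible real factors of $J$ that change sign and have odd multiplicity. The form $f=J/h$ does not change sign. It therefore has even degree, and $h$ is not constant. So $\deg f\in\{0,2\}$. By the sign change criterion, $h$ divides every $J_i$. Thus there are polynomials $\lambda_i$ such that
\begin{equation}\label{grad}
f\,\nabla q_0=\sum_{i=1}^4\lambda_i\,\nabla q_i\qquad\text{on }V_\C.
\end{equation}

Let $z,z'\in V_\C$ satisfy $q(z)=q(z')$ and $q_0(z)\ne q_0(z')$. For any quadratic form $Q$,
\[
\nabla Q(z+z')\cdot(z-z')=2\bigl(Q(z)-Q(z')\bigr).
\]
Evaluating \eqref{grad} at $z+z'$ and pairing with $z-z'$, we get $f(z+z')=0$. In the same way $f(z-z')=0$. So $f$ is not constant, and it must be a quadratic form. The parallelogram law now gives $f(z)+f(z')=0$.

By Lemma \ref{fiber} with $g=f$, there are $z_1,z_2,z_3\in V_\C$ with the same value of $q$, with distinct values of $q_0$, and with $f(z_j)\ne0$. Any two of the three numbers $f(z_j)$ add up to zero. This forces all three to vanish, a contradiction.
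\end{proof}

\begin{remark}
A subspace of $\C^N$ is also a real subspace of $\R^{2N}$ with the same orthogonal projection. So one square root also gives the squared norm for at most four subspaces doing norm retrieval in $\C^N$.
\end{remark}

We now show that Theorems \ref{hyper} and \ref{four} are sharp. We use the fact that the Galois group of a finite system of solutions over a field of complex rational functions equals its monodromy group \cite{Ha}. This is the group of permutations obtained by continuing the solutions along loops in the space of parameters.

\begin{lemma}\label{jacobi}
Suppose that $q_1,\ldots,q_M$ are algebraically independent. Let $A$ be a symmetric tridiagonal $d\times d$ matrix whose diagonal entries $a_1,\ldots,a_d$ and off-diagonal entries $c_1,\ldots,c_{d-1}$ are linearly independent elements of $\spn\{q_i\}_{i=1}^M$. If $D$ is a constant diagonal matrix with positive diagonal, then $\det(TD-A)$ has Galois group $S_d$ over $K$.
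\end{lemma}

\begin{proof}
Replacing $A$ by $D^{-1/2}AD^{-1/2}$, we may assume that $D=I$. The $a_j$ and $c_j$ are part of a set of independent variables generating $K$. As a base point, take a diagonal matrix with distinct entries. If only $c_j$ varies, then the eigenvalues are the $a_l$ with $l\ne j,j+1$, together with
\[
\tfrac12\Bigl(a_j+a_{j+1}\pm\sqrt{(a_j-a_{j+1})^2+4c_j^2}\,\Bigr).
\]
A loop in the complex $c_j$-line around one zero of the radicand exchanges these two eigenvalues and fixes the others. So the Galois group contains all adjacent transpositions.
\end{proof}

\begin{theorem}\label{five}
The five subspaces
\begin{align*}
W_1&=\spn\{e_1,e_5\},& W_3&=\spn\{e_1+2e_2,\ 2e_3+e_4,\ e_5\},\\
W_2&=\spn\{e_4,e_5\},& W_4&=\spn\{e_1+2e_2,\ 2e_3-e_4,\ e_5\},\\
&& W_5&=\spn\{e_1-2e_2,\ 2e_3+e_4,\ e_5\}
\end{align*}
do norm retrieval in $\R^5$ and have Galois group $S_3$. In particular, they have no formula in real radicals.
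\end{theorem}

\begin{proof}
For $x=(x_1,\ldots,x_5)$ we have $q_1=x_1^2+x_5^2$, $q_2=x_4^2+x_5^2$, and
\begin{gather*}
c_1:=\tfrac58(q_3-q_5)=x_1x_2,\qquad c_2:=\tfrac58(q_3-q_4)=x_3x_4,\\
a:=\tfrac58(q_4+q_5)-\tfrac14(q_1+q_2)=x_2^2+x_3^2+\tfrac34x_5^2.
\end{gather*}
With $D=\diag(1,\frac34,1)$, this says that
\[
A:=\begin{pmatrix}q_1&c_1&0\\c_1&a&c_2\\0&c_2&q_2\end{pmatrix}=B^TB+x_5^2D,
\qquad B=\begin{pmatrix}x_1&x_2&0\\0&x_3&x_4\end{pmatrix}.
\]
The matrix $B^TB$ is positive semidefinite and singular, so $x_5^2$ is the smallest root of $\det(TD-A)$. Since
\[
\|x\|^2=\tr A-\tfrac74x_5^2,
\]
the family does norm retrieval and $K(q_0)=K(x_5^2)$.

The coordinates $x_5,x_1,x_4,x_2,x_3$ are in turn algebraic over $K$, so the five forms $q_i$ are algebraically independent. The conclusion follows from Lemma \ref{jacobi} and Theorem \ref{radicals}.
\end{proof}

In contrast with hyperplanes, subspaces of codimension two obey no bound on the degree.

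\begin{theorem}\label{codim}
For every $d\ge2$, there are $3d-1$ subspaces of codimension two in $\R^{3d-1}$ which do norm retrieval, have degree $d$, and have Galois group $S_d$.
\end{theorem}

\begin{proof}
Name the coordinates $x_j,y_j,w_j$ for $j\in[d-1]$, and $\xi,\omega$. Consider the $3d-1$ forms
\begin{gather*}
\tfrac12(x_j\pm y_j)^2+w_j^2\quad(1\le j\le d-1),\qquad
y_{j-1}^2+x_j^2\quad(2\le j\le d-1),\\
x_1^2+y_{d-1}^2,\qquad x_1^2+\xi^2,\qquad y_{d-1}^2+\xi^2.
\end{gather*}
Each is the squared norm of the projection onto a plane. Let the $W_i$ be the orthogonal complements of these planes, so that each $q_i$ is $q_0$ minus a form in the list. The span of the $q_i$ contains the linearly independent forms
\[
x_jy_j,\qquad q_0-y_{j-1}^2-x_j^2,\qquad\tfrac12q_0-x_1^2,\qquad\tfrac12q_0-y_{d-1}^2.
\]
Up to sign, these are the entries of the tridiagonal matrix $A=q_0D-B^TB$. Here $D=\diag(\frac12,1,\ldots,1,\frac12)$, and $B$ is the $(d-1)\times d$ matrix with $B_{jj}=x_j$, $B_{j,j+1}=y_j$, and zeros elsewhere. Since $B^TB$ is positive semidefinite and singular, $q_0$ is the largest root of $\det(TD-A)$. So the family does norm retrieval.

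Now $q_0$ is algebraic over $K$. So are, in turn, $x_1,y_1,x_2,\ldots,y_{d-1}$, then $\xi$ and the $w_j$, and finally $\omega$. Hence the $3d-1$ forms $q_i$ are algebraically independent, and Lemma \ref{jacobi} applies.
\end{proof}

Our last construction shows that an exponential bound, as in Proposition \ref{bezout}, is unavoidable. The uniqueness argument at the start of the proof is the usual one for complementarity problems with a $P$-matrix \cite{CPS}. The Galois group is computed by the method of \cite{Ha}.

\begin{theorem}\label{exp}
For every odd $k\ge3$, there are $2k+1$ subspaces of $\R^{2k+1}$ which do norm retrieval, have degree $2^k$, and have Galois group $S_{2^k}$. In particular, there are seven subspaces of $\R^7$ which do norm retrieval but have no formula even in complex radicals.
\end{theorem}

\begin{proof}
Name the coordinates $w$ and $x_j,y_j$, with indices taken modulo $k$. Each of the forms
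\[
m=w^2+\sum_{l=1}^ky_l^2,\qquad
m_j^\pm=m-y_j^2+\tfrac12(x_j\pm y_j)^2+x_{j+1}^2\quad(j\in[k])
\]
is a sum of squares of orthonormal linear forms, so it is the squared norm of the projection onto a subspace. These are our $2k+1$ subspaces. The same linear space of forms is spanned by
\[
m,\qquad c_j=x_jy_j,\qquad b_j=x_j^2-y_j^2+2x_{j+1}^2.
\]
Put $p_j=x_j^2$, so that $q_0=m+\sum_jp_j$.

Take two real vectors with the same measurements. Let $\Delta_j$ be the difference of their values of $x_j^2$, and $\Delta_j'$ the difference of their values of $y_j^2$. They have the same $x_j^2y_j^2$, so $\Delta_j\Delta_j'\le0$. They have the same $b_j$, so $\Delta_j-\Delta_j'=-2\Delta_{j+1}$. Hence, if $\Delta_j\ne0$, then $\Delta_{j+1}$ is nonzero and has the opposite sign. This is impossible around a cycle of odd length. So all $\Delta_j$ vanish, and the family does norm retrieval.

The vector $p=(p_1,\ldots,p_k)$ solves the system
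\begin{equation}\label{sys}
p_j(p_j+2p_{j+1}-b_j)=c_j^2,\qquad j\in[k].
\end{equation}
This system has no solutions at infinity. Indeed, the equations $p_j(p_j+2p_{j+1})=0$ with some $p_j\ne0$ would give $p_j=(-\frac12)^kp_j$. So it always has $2^k$ solutions, counted with multiplicity. It follows that all coordinates are algebraic over $K$, and so $m$, the $b_j$, and the $c_j$ are algebraically independent. Let $G_0$ be the Galois group of \eqref{sys} over $\C(b,c)$.

We first find a transposition in $G_0$. As a base point, take a generic $b$ and $c=0$. There a solution is obtained by choosing, for each $j$, one of the equations
\begin{equation}\label{choice}
p_j=0\qquad\text{or}\qquad p_j=b_j-2p_{j+1}.
\end{equation}
Each choice gives exactly one solution. The $2^k$ solutions are distinct: if $p_j=0$, then $p_{j+1}$ is a linear combination of the $b_l$ with $l\ne j$, and so $b_j-2p_{j+1}\ne0$.

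Now let only $c_1$ vary. A choice in \eqref{choice} for $j=2,\ldots,k$ expresses $p_k,\ldots,p_2$ as affine functions of $p_1$, and the first equation becomes
\[
\kappa p_1^2-\beta p_1=c_1^2,\qquad\text{with discriminant }\beta^2+4\kappa c_1^2.
\]
If the second alternative is always chosen, then $\kappa=1+2^k$ and $\beta=\sum_{l=1}^k(-2)^{l-1}b_l$. For every other choice, $\kappa=1$ and $\beta$ does not involve $b_k$. Since $b$ is generic, the discriminant of the first choice has a simple zero at which none of the others vanishes. A loop around this zero gives a transposition.

Next put $\gamma_j=c_j^2$, and let $G_1$ be the Galois group of \eqref{sys} over $\C(b,\gamma)$. We claim that $G_1$ is $2$-transitive. If all $\gamma_j\ne0$, then each $p_j$ is nonzero and determines $p_{j+1}$. So two distinct solutions $p,p'$ differ in every coordinate. Conversely, given $p,p'\in\C^k$ with $p_j\ne p_j'$ for all $j$, the linear equations
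\[
p_jb_j+\gamma_j=p_j^2+2p_jp_{j+1},\qquad
p_j'b_j+\gamma_j=(p_j')^2+2p_j'p_{j+1}'
\]
determine $b_j$ and $\gamma_j$ uniquely. Thus, over a dense open set of parameters, the space of ordered pairs of distinct solutions is isomorphic to a Zariski open subset of $\C^{2k}$. It is connected, which proves the claim.

The extension $\C(b,c)/\C(b,\gamma)$ is Galois, so $G_0$ is a normal subgroup of $G_1$. A normal subgroup of a $2$-transitive group that contains one transposition contains all of them. Hence $G_0=S_{2^k}$, and the Galois group of \eqref{sys} over $K$ is also $S_{2^k}$.

Finally, at the base point the solutions $0$ and $(b_1,0,\ldots,0)$ have different values of $\sum_jp_j$. By $2$-transitivity, this sum takes $2^k$ different values on the solutions of the generic system. Hence $q_0=m+\sum_jp_j$ has $2^k$ conjugates over $K$, and $G=S_{2^k}$.
\end{proof}

\begin{remark}
For real radicals the thresholds are exact. Five is the least number of subspaces, five is the least dimension $N$, and two is the least common codimension for which a formula can fail to exist. For complex radicals, two is again the least codimension, by Theorem \ref{codim} with $d=5$. The least number of subspaces in that case is five, six, or seven, and we have not determined which. It would be seven if the bound in Proposition \ref{bezout} could be improved to $d\le2^{\lfloor(n-1)/2\rfloor}$. The proof of Theorem \ref{four} and Proposition \ref{bezout} give this inequality for $n\le4$, and the families in Theorem \ref{exp} attain it.
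\end{remark}

\begin{thebibliography}{99}

\bibitem{ACHR} F. Akrami, P. G. Casazza, M. A. Hasankhani Fard, and A. Rahimi, \emph{A note on phase (norm) retrievable real Hilbert space (fusion) frames}, arXiv:2107.09606.

\bibitem{BCC} S. Bahmanpour, J. Cahill, P. G. Casazza, J. Jasper, and L. M. Woodland, \emph{Phase retrieval and norm retrieval}, arXiv:1409.8266.

\bibitem{BCE} R. Balan, P. G. Casazza, and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BCW} H. Bass, E. H. Connell, and D. Wright, \emph{The Jacobian conjecture: reduction of degree and formal expansion of the inverse}, Bull. Amer. Math. Soc. \textbf{7} (1982), 287--330.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson, and L. Woodland, \emph{Phase retrieval by projections}, Houston J. Math. \textbf{42} (2016), 537--558.

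\bibitem{CC} P. G. Casazza and D. Cheng, \emph{Associating vectors in $\C^n$ with rank 2 projections in $\R^{2n}$: with applications}, arXiv:1703.02657.

\bibitem{CGJT} P. G. Casazza, D. Ghoreishi, S. Jose, and J. C. Tremain, \emph{Norm retrieval and phase retrieval by projections}, Axioms \textbf{6} (2017), arXiv:1701.08014.

\bibitem{CPS} R. W. Cottle, J.-S. Pang, and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem{Ha} J. Harris, \emph{Galois groups of enumerative problems}, Duke Math. J. \textbf{46} (1979), 685--724.

\bibitem{Ho} O. H\"older, \emph{\"Uber den Casus irreducibilis bei der Gleichung dritten Grades}, Math. Ann. \textbf{38} (1891), 307--312.

\bibitem{I} I. M. Isaacs, \emph{Solution of polynomials by real radicals}, Amer. Math. Monthly \textbf{92} (1985), 571--575.

\bibitem{KE} F. J. Kir\'aly and M. Ehler, \emph{The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold}, arXiv:1402.4053.

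\bibitem{KS} M. Kummer and E. Shamovich, \emph{Real fibered morphisms and Ulrich sheaves}, J. Algebraic Geom. \textbf{29} (2020), 167--198.

\bibitem{TH} T. T. Tran and P. T. Huynh, \emph{On phase and norm retrieval by subspaces}, arXiv:2601.01111.

\end{thebibliography}

\end{document}
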